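# List-Recovering Weakly Coupled Alternative Views from Õ(d^{k/2}) Samples under Arbitrary Subexponential Nuisance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alternative clustering lives in a low-dimensional view of the data, while the other directions carry structure of their own. The Iterative Spectral Method (ISM) searches for such a view quickly, but is not known to find it. We prove a recovery theorem for a version of ISM with polynomial kernels and a new spectral initialization. Suppose that data in $\mathbb R^d$ have subexponential tails within the existing clusters. Suppose also that a view of fixed dimension is visible, with a fixed margin, in the within-cluster cumulants of order at most $k$, and that these cumulants couple it to the other directions by at most $1/\mathrm{polylog}(d)$. From $n\ge\tilde O(d^{k/2})$ points, the method computes a list of subspaces in polynomial time. With probability $0.9$, the list contains the view up to error $\tilde O(\sqrt{d/n})$ plus a multiple of the coupling. Nothing else is assumed about the other directions. The exponent $k/2$ matches the low-degree and sum-of-squares lower bounds known for Gaussian nuisance.

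## 1 Introduction

A dataset can often be partitioned in several meaningful ways, each visible in a different subspace. Alternative clustering starts from one partition and looks for another. Kernel Dimension Alternative Clustering (KDAC) [1] does so by maximizing a non-convex kernel objective over projections. Wu et al. [2] introduced ISM for this problem: the projection is repeatedly replaced by extreme eigenvectors of a $d\times d$ matrix built from it. They proved that, under a bandwidth and eigengap condition, fixed points satisfy the necessary conditions for local optimality.

This leaves the main statistical question open. If the data contain a second view, will an efficient method find it, and from how many points? The difficulty lies in the remaining directions, which we call the *nuisance*. They hold the existing clustering and possibly many others. The nuisance is therefore not Gaussian, its coordinates are dependent, and it need not be independent of the view. Its cumulants can exceed those of the view by a power of $d$. We show that such a nuisance does not increase the sample exponent.

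**Our Contributions.** For subexponential data and visible, weakly coupled views (Section 2), we prove the following.

- **Sample size.** $\tilde O(d^{k/2})$ points suffice to place a view of fixed dimension and margin on a list computed in polynomial time. If the view does not nearly split into smaller ones, the list has at most $2d$ entries and the time is a fixed power of $n$.
- **Dependence.** The view may depend on the nuisance through the existing clustering. That clustering may have $n/k$ clusters of $k$ points, each with its own distribution.
- **Accuracy.** From our initialization, ISM converges quadratically. For uncoupled views it reaches error $\tilde O(\sqrt{d/n})$ in $O(\log\log n)$ iterations.
- **Initialization.** We start ISM by applying its linearization to random matrices. A no-cloning inequality shows that this reduces their variance from order $d$ to a constant, whatever the nuisance, while retaining the information about the view.

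**Related Work.** The local guarantees of [2] were extended to other kernels in [3].

Recovering independent subspaces is the problem of independent subspace analysis [4], usually approached by joint block diagonalization [5, 6]. Goyal, Vempala and Xiao [7] pose an efficient algorithm for it as an open problem. The closest work is by Vempala and Xiao [8], who find an independent factor of dimension $q$. Their main finite-sample theorem assumes Gaussian nuisance. For general nuisance they assume exact moment tensors and exact local optima, and their cost is $d^{O(q+k)}$.

To our knowledge, the exponent $k/2$ has been attained for this problem only with Gaussian nuisance [9], or with fully independent coordinates and $k=4$ [10]. Known environments can lower the exponent for independent coordinates whose variances change [11]. With labels and Gaussian inputs, Damian, Lee and Bruna [12] attain $d^{k/2}$ through a pairwise statistic related to ours. Lower bounds appear in [13, 14].

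We borrow Good's formula for cumulants [15], spectral clipping [16] and recursive preconditioning [17]. Our local iteration is also known as higher-order orthogonal iteration [18]. Random matrices and recursive spectral splitting are used for tensor decomposition in [19, 20]. The principle behind our no-cloning inequality, that information broadcast to many receivers becomes classical, comes from quantum information [21, 22].

## 2 Views of a Clustered Dataset

Fix $k\ge3$. Let $x\in\mathbb R^d$ be a data point and $Y$ its existing cluster, with values in any set. A *group* is obtained by drawing $Y$ and then $k$ independent points from the law of $x$ given $Y$. We observe $n/k$ independent groups. Taking $Y$ constant gives ordinary i.i.d. data.

Assume that $\Sigma=\mathbb E\,\mathrm{Cov}(x\mid Y)$ is invertible, and put $x^\circ=\Sigma^{-1/2}(x-\mathbb E[x\mid Y])$. Both $\Sigma$ and the cluster means are unknown. Our tail assumption is

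$$\|u^\top x^\circ\|_{L_p}\le Lp\qquad\text{for all unit }u\text{ and all }p\ge1.\tag{1}$$

Throughout, $C$ and $c$ denote positive constants depending only on $k$ and $L$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

**Cumulants.** Let $\kappa_j$ be the $j$th cumulant tensor of $x^\circ$ given $Y$, averaged over $Y$. We collect these tensors in one linear map

$$K:\mathbb R^d\to\mathcal H=\bigoplus_{j=3}^k(\mathbb R^d)^{\otimes(j-1)},\qquad Ku=\big(\kappa_j(u,\cdot,\dots,\cdot)\big)_{j=3}^k .$$

Every summand has at least two factors, so $\mathcal H=\mathbb R^d\otimes\mathbb R^d\otimes\mathcal H'$. We write $Q^{(1)}$ and $Q^{(2)}$ for a matrix $Q$ acting on the first or second factor. Boldface denotes action on all factors: $\mathbf A=\bigoplus_jA^{\otimes(j-1)}$.

For a subspace $V$ with orthogonal projector $P$, put $\bar P=I-P$, $K_V=\mathbf PKP$ and $B_V=K_V^\top K_V$.

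**Definition.** Let $0<\eta\le1$. A subspace with $1\le\dim V\le q$ is an *$(\eta,\zeta)$-view* if it is visible and weakly coupled:

$$B_V\succeq\eta P,\qquad\|KP-K_V\|_F\le\zeta.\tag{2}$$

It is *connected* if, in addition, every symmetric $Q=PQP$ satisfies

$$\|(Q^{(1)}-Q^{(2)})K_V\|_F^2\ge\eta\min_{a\in\mathbb R}\|Q-aP\|_F^2.\tag{3}$$

The coupling $\zeta$ measures the cumulant entries that have one index in $V$ and another outside it. Condition (3) says that the cumulants do not nearly split $V$ further. It is automatic when $\dim V=1$.

For example, let $x=A(s,s')$ with $A$ invertible, and with $s$ and $s'$ independent given $Y$. Then $x^\circ$ is a rotation of the standardized pair, and the subspace carrying $s$ has $\zeta=0$. The clusters in $s$ may have any shape, as the next statement shows (Appendix A).

**Proposition 1.** *Assume (1). Suppose that $Px^\circ$ is non-Gaussian, is independent of $(Y,\bar Px^\circ)$, and does not split into independent parts on two nonzero orthogonal subspaces. Then $V$ is a connected $(\eta,0)$-view for some $k$ and $\eta>0$.*

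We judge a matrix $\hat W$ with $\dim V$ columns by

$$\mathrm{err}(\hat W,V)=\min_{W_*}\|\Sigma^{1/2}\hat W-W_*\|_F,$$

where $W_*$ ranges over orthonormal bases of $V$. This is the root-mean-square distance between the extracted coordinates $\hat W^\top(x-\mathbb E[x\mid Y])$ and the true ones.

## 3 An Iterative Spectral Method on Cumulants

The matrices in [2] are built from differences of two points. We use higher-order differences. For a group $x_1,\dots,x_k$ and $2\le j\le k$, let

$$z_j=j^{-1/j}\sum_{a=1}^je^{2\pi\mathrm ia/j}x_a,\qquad y_j=z_j^{\otimes(j-1)}.$$

Given $Y$, the $r$th cumulant of $z_j$ is that of $x$ multiplied by $j^{-r/j}\sum_ae^{2\pi\mathrm iar/j}$. This factor is $0$ for $r<j$ and $1$ for $r=j$. Hence $\mathbb Ez_j^{\otimes j}$ is the averaged $j$th cumulant [15].

A *batch* of size $m$ consists of $m$ unused groups for each $j$. It gives an unbiased estimate $\hat K$ of the cumulant map, whose $j$th block is the average of $\mathrm{Re}(y_jz_j^\top)$. Define

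$$\Phi(W)=\hat K^\top\mathbf W\mathbf W^\top\hat K.$$

For each $j$, this averages $(z^\top WW^\top z')^{j-1}zz'^\top$ over pairs of sampled differences and their conjugates. It is thus a sum of polynomial-kernel ISM matrices of the form in [3].

> **Algorithm 1.** *Input:* the groups and $k,L,q,\eta$.
> 1. Let $\hat\Sigma$ be the average of $z_2z_2^\top$ over one third of the groups. Multiply all points by $\hat\Sigma^{-1/2}$.
> 2. Obtain starting matrices from Algorithm 2, using the second third.
> 3. Divide the rest into $t_*=\lceil\log_2\log_2n\rceil$ batches. For each start $W$, with $r$ columns, replace $W$ by the top $r$ eigenvectors of $\Phi(W)$, once per batch.
> 4. Return the matrices $\hat W=\hat\Sigma^{-1/2}W$.

### 3.1 Recovery Guarantees

Put $\Lambda=2q\log(ed)/\eta$. Running times count arithmetic operations and eigendecompositions.

**Theorem 1.** *There is $C=C(k,L)$ with the following property. Assume (1), let $n\ge\Lambda^Cd^{k/2}$, and let $V$ be an $(\eta,\zeta)$-view with $\zeta\le\Lambda^{-C}$. With probability at least $0.9$, the output of Algorithm 1 contains $\hat W$ with*

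$$\mathrm{err}(\hat W,V)\le\frac C{\sqrt\eta}\Big(\zeta+q^{k/2}(\log n)^{k+1}\sqrt{d/n}\Big),\tag{4}$$

*in each of two cases.*

*(a) $V$ is connected and Algorithm 2 is run with pruning. The list has at most $2d$ entries, and the time is $n^{O(1)}$ with an absolute exponent.*

*(b) $V$ is any such view and Algorithm 2 is run without pruning. The bounds on list size and time are multiplied by $(ed)^{(2q/\eta)^C}$.*

*Proof.* We combine two lemmas, proved in Appendix B, with Theorem 2 below. The first shows that estimating $\Sigma$ only adds a little coupling.

**Lemma 1.** *Let $\Delta=C(\log n)^{k+1}\sqrt{d/n}$. With probability $0.99$, the cluster-centered points after step 1 satisfy (1) with constant $2L$. Their cumulant map has an $(\eta/2,\zeta')$-view $V'$, where $\zeta'=\zeta+Cq^{k/4}\Delta$, and $V'$ is connected if $V$ is. For orthonormal $W$ with $\dim V$ columns, the projector $P'$ onto $V'$ satisfies*

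$$\mathrm{err}(\hat\Sigma^{-1/2}W,V)\le\|WW^\top-P'\|_F+C\sqrt q\,\Delta.$$

We condition on this event. From now on $K,V,P,\eta$ refer to the transformed data. The second lemma gives quadratic convergence.

**Lemma 2.** *Let $e_0=c\sqrt\eta\,q^{-k/4}$. For orthonormal $W$ with $\dim V$ columns, put $e=\|WW^\top-P\|_F$ and $\xi=\|(\hat K-K)^\top\mathbf W\|_F$. If $e,\zeta',\xi\le e_0$, then the next iterate has error*

$$e^+\le a(e^2+\zeta'+\xi),\qquad a=C/\sqrt\eta.$$

*For a fresh batch of size $m'$, we have $\mathbb E\xi^2\le Cdq^{k-1}/m'$.*

Decrease $c$ so that $ae_0\le1/4$. By Theorem 2, with probability $0.95$ one of the starts has $e\le e_0$. Follow its iterates. By Markov's inequality, with probability $0.99$ all of them have $\xi\le\bar\xi=Ct_*q^{k/2}\sqrt{d/n}$.

The hypotheses give $f=a(\zeta'+\bar\xi)\le e_0/2$. Since $e^+\le\max(2ae^2,2f)$, the error stays below $e_0$, and after $t$ steps it is at most $\max(2^{-2^t},2f)$. Taking $t=t_*$ and applying Lemma 1 gives (4). All matrices have dimension at most $n^2$, so the time bounds follow from the counts in Theorem 2. ∎

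### 3.2 Spectral Initialization via the Linearized Iteration

A start built from one fixed spectral matrix can fail. If the data have $d$ independent, identically distributed coordinates, then $K^\top K$ is a multiple of $I$. We therefore use random matrices.

The derivative of $\Phi$ with respect to $WW^\top$, at the identity, has the form $Q\mapsto K^\top Q^{(1)}K$, up to a weight for each order. We precondition this map with positive definite matrices $\Omega$ on $\mathcal H$ and $F$ on $\mathbb R^d$. The first damps polynomials of very large variance. The second rescales directions with very large cumulants. Put

$$J=\Omega KF,\qquad\mathcal N(Q)=J^\top Q^{(1)}J.$$

Two fresh batches of size $m$ give $\hat J_i=\Omega\hat K_iF$ for $i=1,2$. Let $\hat{\mathcal N}(Q)$ be the symmetric part of $\hat J_1^\top Q^{(1)}\hat J_2$. It is unbiased for $\mathcal N(Q)$.

The parameters are

$$h=(2q/\eta)^{C_1},\quad\ell=\lceil h^4\log(ed)\rceil,\quad\theta=\Lambda^{-C_2},$$

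$$\alpha=\theta^4,\quad T=2\lceil\theta^{-1/12}\rceil,\quad m=\lceil d^{k/2}\alpha^{-4}\rceil.$$

We choose $C_1$ large, then $C_2$, and then the constant in Theorem 1. In particular, $\zeta'\le\alpha$. Let $\mathrm{clip}_h$ truncate the eigenvalues of a symmetric matrix to $[-h,h]$.

> **Algorithm 2.**
> 1. Compute $\Omega$ and $F$ as in Appendix C.
> 2. For $l=1,\dots,\ell$, draw $Q_0=(G+G^\top)/2$, where $G$ has independent $N(0,1)$ entries. Iterate $Q_t=\hat{\mathcal N}(Q_{t-1})$ and set $A_l=Q_T$. Let $\Pi_l^+$ and $\Pi_l^-$ project onto the nonnegative and negative eigenspaces of $A_l$.
> 3. Grow strings $s\in\{\pm1\}^\ell$ one sign at a time. *Pruning:* discard a prefix if $\|\Pi_l^{s_l}\cdots\Pi_1^{s_1}\|_F^2<1/2$.
> 4. For each remaining string, form $A_s=\ell^{-1}\sum_ls_l\,\mathrm{clip}_h(A_l)$. Return its eigenvectors with eigenvalue above $1/(2\sqrt q)$, if their number is between $1$ and $q$.

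**Theorem 2.** *In either case of Theorem 1, and on the event of Lemma 1, Algorithm 2 uses at most $\Lambda^Cd^{k/2}$ groups. With probability $0.95$ it returns a $W$ with $\dim V$ columns and $\|WW^\top-P\|_F\le e_0$. It keeps at most $2d$ prefixes of each length with pruning, and at most $2^\ell$ without.*

*Proof.* The argument rests on four lemmas, proved in Appendices C–F. For a random symmetric matrix $Q$, we track two sizes:

$$w(Q)=\sup_{\|u\|=1}\mathbb E(u^\top Qu)^2,\qquad\nu(Q)=\sup_{\|u\|=1}\mathbb E\|Qu\|^2=\|\mathbb EQ^2\|.$$

Initially $w(Q_0)=1$ and $\nu(Q_0)=(d+1)/2$. The first lemma controls the sampling noise.

**Lemma 3.** *With probability $0.98$, we have $\|J\|\le1$, and the vectors in the range of $J$ are symmetric in the first two factors. Moreover, every $Q$ independent of the fresh batches satisfies*

$$w\big(\hat{\mathcal N}(Q)-\mathcal N(Q)\big)\le\alpha\,\nu(Q)/d.$$

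We condition on the event constructed in the proof of this lemma. The next lemma says that preconditioning preserves the view. Let $J_V=K_VB_V^{-1/2}$, with the inverse taken on $V$, and let $\mathcal N_V(Q)=J_V^\top Q^{(1)}J_V$.

**Lemma 4.** *There is a contraction $J_0$ with $\|J-J_0\|\le\theta$ such that*

$$\mathcal N_0(Q):=J_0^\top Q^{(1)}J_0=\mathcal N_V(PQP)+\mathcal N_\perp(\bar PQ\bar P),$$

*where $\mathcal N_\perp$ is linear and its values are supported on $V^\perp$.*

The third lemma is the key step. It assumes no spectral gap for the nuisance.

**Lemma 5.** *We have $w(Q_t)\le2$ for $t\le T$, and $\nu(Q_t)\le9$ for $T/2\le t\le T$.*

The last lemma shows that $Q_T$ acts on a connected view as a random scalar, whose sign identifies the view. Let $R=B_V/\mathrm{Tr}B_V$ in case (a) and $R=P/\dim V$ in case (b). Put $\gamma=\mathrm{Tr}(RQ_0)$ and $c_V=\sqrt{2/\pi}\,\|R\|_F\ge0.79/\sqrt q$.

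**Lemma 6.** *In both cases, $\|\mathbb E[\mathrm{sign}(\gamma)Q_T]-c_VP\|\le3T\theta$. In case (a), every unit $v\in V$ also satisfies $\mathbb E\|Q_Tv-\gamma v\|^2\le100T^2\theta^2$.*

Let $\gamma_l$ be the value of $\gamma$ in run $l$, and consider the string $s_l=\mathrm{sign}(\gamma_l)$.

*Few strings survive pruning.* The squared Frobenius norms in step 3 sum to $d$ over all prefixes of a given length. So at most $2d$ survive.

*In case (a), $s$ survives.* Fix a unit $v\in V$. Except with probability $\ell(\sqrt q\,\theta^{1/3}+100T^2\theta^{2/3})\le0.01$, every run has

$$|\gamma_l|\ge\theta^{1/3}\qquad\text{and}\qquad\|A_lv-\gamma_lv\|\le\theta^{2/3}.$$

Eigenvalues of the wrong sign are at distance at least $|\gamma_l|$ from $\gamma_l$. Hence $\|\Pi_l^{s_l}v-v\|\le\theta^{1/3}$. By telescoping, every prefix product moves $v$ by at most $\ell\theta^{1/3}\le1/4$. Its squared norm is therefore at least $9/16$.

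*The string $s$ yields the view.* The matrices $s_lA_l$ are i.i.d. with $\nu\le9$, and clipping is an odd function. By Lemma 6 and Fact 2 of Appendix A, with probability $0.99$,

$$\delta:=\|A_s-c_VP\|\le C/h+3T\theta\le e_0/(10q).$$

Exactly $\dim V$ eigenvalues of $A_s$ then exceed $1/(2\sqrt q)$. Their eigenvectors $W$ satisfy $\|\bar PW\|\le2\sqrt q\,\|\bar PA_s\|\le2\sqrt q\,\delta$. Thus $\|WW^\top-P\|_F=\sqrt2\|\bar PW\|_F\le3q\delta\le e_0$.

Finally, step 2 uses $2T\ell$ batches, and step 1 uses at most $\alpha^{-6}$. ∎

## 4 Consequences and Limits

**Selecting an alternative clustering.** The list may contain subspaces that are not views. The KDAC objective can choose among them. Take $N$ fresh points with existing indicator matrix $U_0$. Let $G_W$ be the centered Gaussian Gram matrix of their projections, at bandwidth $\sigma$. For $r$ alternative clusters and $\lambda\ge0$, the objective without degree normalization is

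$$\mathcal J(W)=\max_{U^\top U=I_r}\frac{\mathrm{Tr}(U^\top G_WU)}N-\lambda\frac{\mathrm{Tr}(U_0^\top G_WU_0)}{N^2}.$$

**Corollary 1.** *Suppose also that $\mathrm{Cov}(x)\preceq\beta^2\Sigma$, and condition on the event of Theorem 1. Let $\varepsilon$ be the bound in (4), and let $W_V=\Sigma^{-1/2}W_*$ extract the view. Then*

$$\mathbb E\max_{W\text{ in the list}}\mathcal J(W)\ge\mathbb E\mathcal J(W_V)-2\beta(\sqrt r+\lambda)\varepsilon/\sigma.$$

*Proof.* The kernel is $1/\sigma$-Lipschitz in the projected difference, and centering does not increase Frobenius norms. Hence $\mathbb E\|G_{\hat W}-G_{W_V}\|_F\le2N\beta\varepsilon/\sigma$. Now use $\|UU^\top\|_F=\sqrt r$ and $\|U_0U_0^\top\|_F\le N$. ∎

One list serves all values of $\sigma$, $\lambda$ and $r$.

**The exponent.** Take $q=1$, Gaussian nuisance, and a view whose first nonzero cumulant above order two has order $k$. A list containing the view gives a test against pure Gaussian data: estimate the $k$th cumulant along each listed direction on fresh points. For suitable such laws, low-degree tests [13] and sum-of-squares relaxations of growing degree [14] fail with $d^{(1-\epsilon)k/2}$ points, for any fixed $\epsilon>0$. These lower bounds concern those classes of algorithms only. The rate $\sqrt{d/n}$ in (4) is the minimax rate for fully independent coordinates [10].

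**Restrictions.** The powers of $\Lambda$ are large, and we report no experiments. The theorem concerns Algorithm 1. It does not show that the Gaussian-kernel iteration of [2] converges, or that the KDAC objective is maximized over all subspaces.

## 5 Conclusions

For subexponential data, visible and weakly coupled views of fixed dimension can be list-recovered at the sample exponent known for Gaussian nuisance. The linearized ISM map supplies the starting points, and ISM then refines them. Two questions remain: whether the initialization can tolerate a coupling that does not shrink with $\log d$, and whether finitely many moments can replace (1).

## References

[1] D. Niu, J. Dy, M. Jordan. Iterative discovery of multiple alternative clustering views. *IEEE TPAMI*, 2014.

[2] C. Wu, S. Ioannidis, M. Sznaier, X. Li, D. Kaeli, J. Dy. Iterative spectral method for alternative clustering. *AISTATS*, 2018.

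[3] C. Wu, J. Miller, Y. Chang, M. Sznaier, J. Dy. Solving interpretable kernel dimension reduction. *NeurIPS*, 2019.

[4] J.-F. Cardoso. Multidimensional independent component analysis. *ICASSP*, 1998.

[5] F. Theis. Towards a general independent subspace analysis. *NIPS*, 2006.

[6] T. Maehara, K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. *SIAM J. Matrix Anal. Appl.*, 2011.

[7] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. arXiv:1306.5825.

[8] S. Vempala, Y. Xiao. Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329.

[9] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.

[10] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

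[11] Y. Bi et al. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.

[12] A. Damian, J. Lee, J. Bruna. The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models. 2025.

[13] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[14] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.

[15] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.

[16] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*, 2018.

[17] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[18] L. De Lathauwer, B. De Moor, J. Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.*, 2000.

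[19] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[20] S. Vempala, Y. Xiao. Max vs min: tensor decomposition and ICA with nearly linear sample complexity. *COLT*, 2015.

[21] G. Chiribella, G. M. D'Ariano. Quantum information becomes classical when distributed to many users. *Phys. Rev. Lett.*, 2006.

[22] M. Christandl, R. König, G. Mitchison, R. Renner. One-and-a-half quantum de Finetti theorems. *Comm. Math. Phys.*, 2007.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A. Tools and Proof for Proposition 1

Let $z,z'$ be independent copies of $z_j$, formed from data whose cluster-centered version satisfies (1). For $p\ge2$ and any matrix $A$, Minkowski's inequality gives $\big\|\,\|Az\|\,\big\|_{L_p}\le Cp\|A\|_F$. Conditioning on $z'$ then gives

$$\|z^\top Az'\|_{L_p}+\|z^*Az'\|_{L_p}\le Cp^2\|A\|_F.\tag{5}$$

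Since $\|A^{\otimes j}\kappa_j\|_F^2=\mathbb E(z^\top A^\top Az')^j$, we obtain the first two bounds below. The third follows from Hölder's inequality.

$$\|K\|_F^2\le Cd^{k/2},\qquad b:=\mathrm{Tr}B_V\le Cq^{k/2},\qquad|\kappa_j(u_1,\dots,u_j)|\le C\prod_i\|u_i\|.\tag{6}$$

**Fact 1.** *Let $Z_1,\dots,Z_m$ be i.i.d. positive semidefinite $D\times D$ matrices with $\mathbb EZ_1\preceq I$. Suppose that $\big\|\,\|Z_1\|\,\big\|_{L_p}\le Ap^{2k}$ for all $p\ge1$. With probability $0.99$, their average is within $C\sqrt{A/m}\,\log^{k+1}(2mD)$ of its mean, provided this quantity is at most $1$.*

To see this, truncate at norm $CA\log^{2k}(2mD)$. With probability $0.995$ no sample changes, and the mean changes by at most $CA/m$. Then apply the matrix Bernstein inequality [23].

**Fact 2.** *Let $Z_1,\dots,Z_\ell$ be i.i.d. symmetric $d\times d$ matrices with $\nu(Z_1)\le9$. For any $h>0$, with probability $1-\delta$,*

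$$\Big\|\frac1\ell\sum_l\mathrm{clip}_h(Z_l)-\mathbb EZ_1\Big\|\le\frac9h+Ch\sqrt{\frac{\log(2d/\delta)}\ell}.$$

The first term bounds the bias, because $|t-\mathrm{clip}_h(t)|\le t^2/h$. The second is the matrix Hoeffding inequality [23].

A *density matrix* is positive semidefinite with trace one.

**Fact 3 ([22]).** *Let $\varrho$ be a permutation-invariant density matrix on $(\mathbb C^D)^{\otimes N}$. Its partial trace onto two factors is within trace norm $8D^2/N$ of a mixture of products $\omega\otimes\omega$ of density matrices.*

**Properties of $w$ and $\nu$.** Diagonalizing the symmetric part of a real matrix $A$ gives

$$\|\mathrm{Tr}(AQ)\|_{L_2}\le\|A\|_1\sqrt{w(Q)},\qquad\text{and hence}\qquad\nu(Q)\le d\,w(Q).\tag{7}$$

For unit $y,y'\in\mathcal H$, we have $y^\top Q^{(1)}y'=\mathrm{Tr}(AQ)$ for some $\|A\|_1\le1$. Thus $\mathbb E(y^\top Q^{(1)}y')^2\le w(Q)$. Also $\mathbb E\|Q^{(1)}y\|^2\le\nu(Q)$. It follows that, for contractions $J$ and $J_0$,

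$$|\mathcal N(Q)|\le|Q|,\qquad|\mathcal N(Q)-\mathcal N_0(Q)|\le2\|J-J_0\|\,|Q|,\tag{8}$$

where $|\cdot|$ is any of $\sqrt w$, $\sqrt\nu$ and the operator norm.

**Proof for Proposition 1.** Independence gives $\zeta=0$. By (1), the cumulant generating function of $s=Px^\circ$ is analytic near zero and determines its law.

Suppose that a unit $v\in V$ has $\kappa_j(v,\cdot)=0$ for all $j\ge3$. Then $v^\top s$ is Gaussian and independent of the rest of $s$, which is excluded.

Suppose that a symmetric $Q=PQP$ has $(Q^{(1)}-Q^{(2)})K_V=0$ for all $k$. Then every cumulant entry mixing two eigenspaces of $Q$ in $V$ vanishes. These eigenspaces are independent, so $Q$ is a multiple of $P$.

The kernels of $K_V$ and of $Q\mapsto(Q^{(1)}-Q^{(2)})K_V$ decrease with $k$, so they stabilize at a finite order. At that order, (2) and (3) hold for some $\eta>0$. ∎

## Appendix B. Proofs for Lemmas 1 and 2

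**Lemma 1.** Write $\hat\Sigma^{-1/2}\Sigma^{1/2}=DO$, with $D$ positive definite and $O$ orthogonal. Fact 1 with $A=Cd$ gives $\|D-I\|\le\Delta$. The hypotheses are rotation invariant, so we may absorb $O$ into $x^\circ$ and $V$. The transformed centered point is then $Dx^\circ$, with cumulant map $K'=\mathbf DKD$.

Let $V'=D^{-1}V$, and choose an orthogonal $U$ with $UV=V'$ and $\|U-I\|\le C\Delta$. Since $DP'$ has range $V$, we have $K'P'=\mathbf D(KP)(DP')$. Therefore

$$\|K'P'-\mathbf U(KP)U^\top\|_F\le C\Delta\|KP\|_F\le Cq^{k/4}\Delta.$$

Conditions (2) and (3) involve $K$ only through $KP$. The coupling and the square roots of the two margins are $2$-Lipschitz in $KP$; for (3), it suffices to consider traceless $Q$. This proves the claims about $V'$.

Principal angles give $\min_{W_*}\|W-W_*\|_F\le\|WW^\top-P\|_F$. The error bound follows, since $\|DW-W\|_F$ and $\|P-P'\|_F$ are at most $C\sqrt q\,\Delta$. ∎

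**Lemma 2.** Let $G=\hat K^\top\mathbf W$ and $r=\dim V$. The next iterate $W^+$ consists of the top $r$ left singular vectors of $G$. Hence

$$e^+=\sqrt2\|\bar PW^+\|_F\le\sqrt2\,\|\bar PG\|_F/\sigma_r(G).$$

Choose $W_*$ with $\|W-W_*\|_F\le e$. Then $\|PG-K_V^\top\mathbf W_*\|\le\xi+\zeta'+k\sqrt b\,e$. Also $\sigma_r(K_V^\top\mathbf W_*)\ge\sqrt\eta$. For small $c$, this gives $\sigma_r(G)\ge\sqrt\eta/2$.

For the numerator, write $\mathbf W=\bar{\mathbf P}\mathbf W+(I-\bar{\mathbf P})\mathbf W$, where $\bar{\mathbf P}=\bigoplus_j\bar P^{\otimes(j-1)}$. Every entry of $\bar PK^\top(I-\bar{\mathbf P})$ has one index in $V$ and another outside it. By (2) and symmetry, its Frobenius norm is at most $\sqrt k\,\zeta'$. Applying the last bound of (6) to each column gives

$$\|K^\top\bar{\mathbf P}\mathbf W\|_F^2\le C\sum_{j=3}^k\|\bar PW\|_F^{2(j-1)}\le Ce^4.$$

So $\|\bar PG\|_F\le C(e^2+\zeta'+\xi)$. Finally,

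$$\mathbb E\xi^2\le\frac1{m'}\sum_j\mathbb E\|z_j\|^2\|W^\top z_j\|^{2(j-1)}\le\frac{Cdq^{k-1}}{m'}.\qquad∎$$

## Appendix C. Proof for Lemma 3

**Construction of $\Omega$.** Let $M=\bigoplus_j\mathrm{Re}\,\mathbb E\,y_jy_j^*$, and let $\hat M$ be its empirical version from one batch. Put

$$\tau=d^{k/2-1}/\alpha,\qquad\Omega=(I+\hat M/\tau)^{-1/2}.$$

Conjugate the summands of $\hat M$ by $(M+\tau I)^{-1/2}$ and apply Fact 1 with $A=Cd^{k/2}$. With probability $0.99$,

$$\pm(\hat M-M)\preceq\alpha(M+\tau I).\tag{9}$$

In particular, $\Omega M\Omega\preceq2\tau I$. Since the $y_j$ are symmetric tensors, $\Omega$ commutes with the swap of the first two factors. This gives the claimed symmetry of $J$.

**The noise bound.** Let $F$ be any positive definite matrix with $\|F\|^2\le2/\alpha$ and $\|\Omega KF\|\le1$. For unit $u$, put $M_u=\bigoplus_j\mathrm{Re}\,\mathbb E|u^\top z_j|^2y_jy_j^*$. By (5) and Hölder's inequality,

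$$\|M_u\|_F^2\le\sum_j\mathbb E|u^\top z_j|^2|u^\top z_j'|^2|z_j^*z_j'|^{2(j-1)}\le Cd^{k-1}.$$

Splitting the expectation at $|u^\top z_j|=C\log(ed)$ also gives $M_u\preceq C\log^2(ed)M+I$.

The errors $f_i=(\hat J_i-J)u$ are independent and centered. Their common covariance satisfies $\Gamma\preceq\|F\|^2\,\Omega M_{u'}\Omega/m$, where $u'=Fu/\|Fu\|$. Hence

$$\|\Gamma\|\le C\alpha^2\log^2(ed)/d,\qquad\|\Gamma\|_F^2\le C\alpha^6/d.$$

Now

$$u^\top\big(\hat{\mathcal N}(Q)-\mathcal N(Q)\big)u=f_1^\top Q^{(1)}Ju+(Ju)^\top Q^{(1)}f_2+f_1^\top Q^{(1)}f_2.$$

The three terms are uncorrelated. Each of the first two has second moment at most $\|\Gamma\|\nu(Q)$. The third has second moment

$$\mathbb E\,\mathrm{Tr}(Q^{(1)}\Gamma Q^{(1)}\Gamma)\le\mathbb E\,\mathrm{Tr}\big((Q^{(1)})^2\Gamma^2\big)\le\|\Gamma\|_F^2\,\nu(Q).$$

Their sum is at most $\alpha\nu(Q)/d$.

**Construction of $F$.** Let $B=K^\top\Omega^2K$. We maintain a number $\rho$ and a matrix $H$ with

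$$B+\rho I\preceq H\preceq2(B+\rho I).$$

By (6), we can start from $\rho=Cd^{k/2}$ and $H=2\rho I$.

While $\rho>\alpha$, put $F=H^{-1/2}$. This $F$ meets the conditions of the noise bound. So $\hat{\mathcal N}(I)$ has mean $FBF$ and $\nu\le1+\alpha$. By Fact 2, averaging $\lceil\alpha^{-5}\rceil$ copies clipped at $18/\alpha$ gives a matrix $Z$ with $\|Z-FBF\|\le\alpha$, except with probability $\alpha$. Set

$$\rho^+=\rho/2,\qquad H^+=H^{1/2}(Z+\alpha I)H^{1/2}+\rho^+I.$$

Then $0\preceq H^+-B-\rho^+I\preceq2\alpha H\preceq8\alpha(B+\rho^+I)$, which preserves the invariant.

There are at most $C\log(ed/\alpha)$ rounds, so all succeed with probability $0.99$. At the end,

$$\alpha/2<\rho\le\alpha,\qquad0\preceq H-B-\rho I\preceq8\alpha(B+\rho I).\tag{10}$$

The final $F=H^{-1/2}$ again meets the conditions of the noise bound. ∎

## Appendix D. Proof for Lemma 4

Write $X\approx X'$ if $\|X-X'\|\le\Lambda^C\sqrt\alpha$, where $C$ does not depend on $C_2$.

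**The effect of $\Omega$.** By (5),

$$\|P^{(1)}MP^{(1)}\|_F^2\le\sum_j\mathbb E|z_j^*Pz_j'|^2|z_j^*z_j'|^{2(j-2)}\le Cq\,d^{k-2}=Cq\,\alpha^2\tau^2.$$

Using (9) and the inequality $(\sqrt{1+t}-1)^2\le t$, we get

$$\|(\Omega^{-1}-I)P^{(1)}\|^2\le\|P^{(1)}\hat MP^{(1)}\|/\tau\le C\sqrt q\,\alpha.$$

Symmetry of the cumulants gives $\|P^{(1)}K-K_V\|_F=\|KP-K_V\|_F\le\alpha$. We also have $\|F\|^2\le2/\alpha$ and the identities

$$P^{(1)}J=P^{(1)}KF-P^{(1)}(\Omega^{-1}-I)J,\qquad I-\Omega=\Omega(\Omega^{-1}-I).$$

Together these yield

$$P^{(1)}J\approx K_VF,\qquad\Omega KP\approx K_V.\tag{11}$$

**The effect of $F$.** Let $v\in V$ be a unit eigenvector of $B_V$, with eigenvalue $\mu\in[\eta,b]$. By (11),

$$F(B-\mu I)v=J^\top(\Omega Kv-K_Vv)+(P^{(1)}J-K_VF)^\top K_Vv\approx0.$$

By (10), $\|F(H-B)v\|\le8\alpha\|H^{1/2}v\|+\sqrt\rho$, and $\|H^{1/2}v\|^2\le2(\|Kv\|^2+\rho)\le Cq^{k/2}$. Hence $H^{-1/2}(H-\mu I)v\approx0$.

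For $t>0$,

$$|t^{1/2}-\mu^{1/2}|\le\frac{|t-\mu|}{\sqrt t},\qquad|t^{-1/2}-\mu^{-1/2}|\le\frac{|t-\mu|}{\mu\sqrt t}.$$

Expanding $v$ in an eigenbasis of $H$ therefore gives $H^{1/2}v\approx\sqrt\mu\,v$ and $Fv\approx v/\sqrt\mu$. The first relation gives

$$\sqrt\mu\,Jv\approx JH^{1/2}v=\Omega Kv\approx K_Vv.$$

Taking all eigenvectors of $B_V$ in $V$, we obtain $JP\approx J_V$ and $\bar PFP\approx0$. By (11), $P^{(1)}J\bar P\approx K_VF\bar P\approx0$. By symmetry, $P^{(2)}J\bar P\approx0$ as well.

**The map $J_0$.** Define

$$J_0=J_V+\bar P^{(1)}\bar P^{(2)}J\bar P.$$

Then $J\approx J_0$, so $\|J-J_0\|\le\theta$ for large $C_2$. The two summands are contractions with orthogonal supports and orthogonal ranges, so $\|J_0\|\le1$. Their second tensor factors lie in $V$ and $V^\perp$ respectively. The cross terms in $J_0^\top Q^{(1)}J_0$ therefore vanish, which gives the stated form. ∎

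## Appendix E. Proof for Lemma 5

**Lemma 5.1 (No cloning).** *Let $J$ be a contraction whose range is symmetric in the first two factors. For every random symmetric $Q$ and every integer $g\ge1$,*

$$\nu\big(\mathcal N^g(Q)\big)\le w(Q)+9(d+1)^22^{-g}\nu(Q).$$

*Proof.* Adjoin a unit vector $o$ to $\mathbb R^d$, and extend $J$ and $Q$ by zero. The map

$$\tilde Ju=Ju\oplus\big(o\otimes o\otimes(I-J^\top J)^{1/2}u\big)$$

is an isometry from $\mathbb R^{d+1}$ into $\mathbb R^{d+1}\otimes\mathbb R^{d+1}\otimes(\mathcal H'\oplus\mathbb R^{d+1})$. It satisfies $\tilde J^\top Q^{(i)}\tilde J=\mathcal N(Q)$ for both $i=1$ and $i=2$.

Apply $\tilde J$ to each of its first two output factors, and continue to depth $g$. This gives an isometry $S$ whose output has $N=2^g$ leaf factors. By induction, $S^\top Q^{(i)}S=\mathcal N^g(Q)$ for every leaf $i$. With $\bar Q=N^{-1}\sum_iQ^{(i)}$, we get

$$\mathcal N^g(Q)^2=S^\top\bar QSS^\top\bar QS\preceq S^\top\bar Q^2S.$$

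It remains to bound $\|\mathbb E\bar Q^2\|$. This matrix commutes with permutations of the leaves. So the normalized projector $\varrho$ onto its top eigenspace is a permutation-invariant density matrix. Let $\varrho_2$ be its partial trace onto two factors. Then

$$\|\mathbb E\bar Q^2\|\le\frac{\nu(Q)}N+\frac{N-1}N\,\mathrm{Tr}\big(\varrho_2\,\mathbb E[Q\otimes Q]\big).$$

For a density matrix $\omega$, (7) gives

$$\mathrm{Tr}\big((\omega\otimes\omega)\,\mathbb E[Q\otimes Q]\big)=\mathbb E\big(\mathrm{Tr}(Q\,\mathrm{Re}\,\omega)\big)^2\le w(Q).$$

Also $\|\mathbb E[Q\otimes Q]\|\le\nu(Q)$, because $\pm2Q\otimes Q\preceq Q^2\otimes I+I\otimes Q^2$. Fact 3 completes the proof. ∎

Now let $E_t=Q_t-\mathcal N(Q_{t-1})$, which has mean zero given the past. Write $w_t=w(Q_t)$ and $\nu_t=\nu(Q_t)$. Lemma 3 and (7) give

$$w(E_t)\le\alpha w_{t-1},\qquad\nu(E_t)\le\alpha\nu_{t-1}.\tag{12}$$

By (8), $w_t\le(1+\alpha)^t\le2$ for $t\le T$. Hence $\nu_t\le2d$.

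Put $g=\lceil\log_2(9(d+1)^3)\rceil$. Lemma 5.1 and (7) give $\nu(\mathcal N^t(Q))\le2w(Q)$ for $t\ge g$. In the expansion

$$Q_t=\mathcal N^t(Q_0)+\sum_{i=1}^t\mathcal N^{t-i}(E_i),$$

cross terms contribute nothing to $\mathbb EQ_t^2$. Use the last bound for terms that have undergone at least $g$ applications of $\mathcal N$. Use (8) and (12) for the others. For $g\le t\le T$,

$$\nu_t\le2+4T\alpha+g\alpha\max_{t-g\le i<t}\nu_i\le4+\tfrac12\max_{t-g\le i<t}\nu_i.$$

By induction on $r$, we get $\nu_t\le8+2d\,2^{-r}$ for $rg\le t\le T$. Take $r=g$, and note that $T/2\ge g^2$. ∎

## Appendix F. Proof for Lemma 6

**Lemma 6.1.** *In case (a), every symmetric $Q=PQP$ satisfies $\mathrm{Tr}(R\,\mathcal N_V(Q))=\mathrm{Tr}(RQ)$. For $t\ge T/2$,*

$$\|\mathcal N_V^t(Q)-\mathrm{Tr}(RQ)P\|_F\le\theta\|Q\|_F.$$

*Proof.* We have $\mathcal N_V(P)=P$. Symmetry of the cumulants gives

$$\mathrm{Tr}(B_V\mathcal N_V(Q))=\mathrm{Tr}(K_V^\top Q^{(1)}K_V)=\mathrm{Tr}(B_VQ).$$

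It also gives $\|Q\|_B:=\|QB_V^{1/2}\|_F=\|Q^{(i)}K_V\|_F$ for $i=1,2$, and

$$\mathcal N_V(Q)B_V^{1/2}=\tfrac12J_V^\top(Q^{(1)}+Q^{(2)})K_V.$$

By the parallelogram law,

$$\|\mathcal N_V(Q)\|_B^2\le\|Q\|_B^2-\tfrac14\|(Q^{(1)}-Q^{(2)})K_V\|_F^2.$$

If $\mathrm{Tr}(RQ)=0$, then $\|Q\|_B^2=\min_a\|Q-aP\|_B^2\le b\min_a\|Q-aP\|_F^2$. For such $Q$, (3) shows that each step multiplies $\|Q\|_B^2$ by at most $1-\eta/(4b)$.

Apply this to $Q-\mathrm{Tr}(RQ)P$. The norm in the statement is then at most $\sqrt{b/\eta}\,e^{-\eta t/(8b)}\|Q\|_F$. This is at most $\theta\|Q\|_F$ for $t\ge T/2$ and large $C_2$. ∎

**The mean.** The matrix $Q_0$ is standard Gaussian for the Frobenius inner product on symmetric matrices, and $\mathbb E[Q_T\mid Q_0]=\mathcal N^T(Q_0)$. Hence

$$\mathbb E[\mathrm{sign}(\gamma)Q_T]=\sqrt{2/\pi}\;\mathcal N^T(R)/\|R\|_F.$$

Lemma 4 and (8) give $\|\mathcal N^T(R)-\mathcal N_V^T(R)\|\le2T\theta\|R\|$. In case (a), Lemma 6.1 places $\mathcal N_V^T(R)$ within $\theta\|R\|_F$ of $\|R\|_F^2P$. In case (b), the two are equal. This proves the first claim.

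**The approximate eigenvector.** Assume case (a), and let $E_t'=Q_t-\mathcal N_0(Q_{t-1})$. By (8), (12) and Lemma 5,

$$\sqrt{w(E_t')}\le5\theta\quad(t\le T),\qquad\sqrt{\nu(E_t')}\le9\theta\quad(T/2<t\le T).$$

The map $\mathcal N_0$ preserves $\mathrm{Tr}(RQ)$, and $\|R\|_1=1$. By (7), $\mathrm{Tr}(RQ_{T/2})$ is therefore within $5T\theta/2$ of $\gamma$ in $L_2$.

For unit $v\in V$, Lemma 4 gives

$$Q_Tv=\mathcal N_V^{T/2}(PQ_{T/2}P)\,v+\sum_{t=T/2+1}^T\mathcal N_0^{T-t}(E_t')\,v.$$

By (8), the sum has $L_2$ norm at most $9T\theta/2$. Since $\mathbb E\|PQ_{T/2}P\|_F^2\le9q$, Lemma 6.1 places the first term within $3\sqrt q\,\theta$ of $\mathrm{Tr}(RQ_{T/2})v$ in $L_2$. Adding the three errors and using $T\ge\sqrt q$ gives

$$\big(\mathbb E\|Q_Tv-\gamma v\|^2\big)^{1/2}\le(7T+3\sqrt q)\,\theta\le10T\theta.\qquad∎$$
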